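# Lower complexity bounds for dual smoothing with arbitrary prox-functions under growth conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how far dual smoothing can be accelerated on linearly constrained convex problems with primal growth of order $p\ge2$ and dual growth of order $q\ge2$. Our methods access the objective through regularized Lagrangian subproblems with bounded multipliers, and the constraint matrix through products with vectors. They may use arbitrary closed convex prox-functions, but may introduce new ones only at $s$ moments. For fixed $s$, large dimension and a sufficiently large condition parameter, we prove that the optimal number of oracle calls is $\Theta(\epsilon^{-\gamma_s})$, with an explicit exponent. In particular, $\gamma_1=1-\frac1q-\frac1{2p}$. The lower bound covers randomized methods. It holds for every positive tolerance in the subproblems, and for exact subproblems when $q=2$. For small tolerance it is attained by Euclidean prox-functions, so no other regularizer improves the exponent. If $\sigma=1-\frac1p-\frac1q>0$, the limiting rate $\epsilon^{-\sigma}$ is reached with $\Theta(\ln\ln\frac1\epsilon)$ changes of the prox-function, and not with fewer.

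**Keywords:** convex optimization, smoothing technique, lower complexity bounds, error bounds, optimal control.

## 1 Introduction

In this paper, we consider convex problems which become easy once their linear coupling constraints are dualized. For such problems, Devolder, Glineur and Nesterov [4] proposed the double smoothing technique. Following [10], they add a fixed prox-function to the Lagrangian, minimize a regularized dual function by a fast gradient method, and recover an $\epsilon$-solution in $O(\frac1\epsilon\ln\frac1\epsilon)$ iterations. Their prox-function never changes, so only the multipliers have to be stored. This is valuable in optimal control, where the primal variable is a function of time.

Without further assumptions, first-order methods cannot improve the power of $\epsilon$ [12]. Growth conditions change the situation. If the dual function has growth of order $q$, homotopy smoothing minimizes it in $\tilde O(\epsilon^{-(1-1/q)})$ iterations [16]; see [14] for the recovery of primal solutions. Methods which move the prox-center, such as the multiplier method and restarted primal-dual schemes, can even converge linearly [1, 3, 5]. Moving centers are also used within smoothing itself [2, 17]. These results are upper bounds. They leave open whether a well-chosen prox-function (an entropy, a barrier, a high power of a norm, a nonsmooth function) could replace the updates.

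We show that it cannot. We allow a method to design arbitrary closed convex prox-functions from everything it has seen, but only at $s$ moments. The smoothing parameter may change freely. The multipliers obey an arbitrary bound fixed in advance, and the matrix is accessed by products. For growth orders $p,q\ge2$, denote

$$\sigma=1-\frac1p-\frac1q,\qquad \nu=\frac1{1+2p\sigma},\qquad \Theta_s=\sum_{k=1}^s\nu^k,\qquad \gamma_s=\frac1{2p\,\Theta_s}. \tag{1}$$

Thus $\gamma_s=\sigma/(1-\nu^s)$ if $\sigma>0$, and $\gamma_s=\frac1{4s}$ if $p=q=2$. For fixed $s$, high dimension and a large enough condition parameter, the complexity is $\Theta(\epsilon^{-\gamma_s})$. Here the subproblems are solved with a positive tolerance, as small as we like, or exactly if $q=2$. Since

$$\gamma_1=1-\frac1q-\frac1{2p},$$

a fixed prox-function gains the whole of the dual term $1/q$ in $\sigma$, but only half of the primal term $1/p$.

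We do not know of a published lower bound for this model. Lower bounds for a different weakening of the proximal oracle are given in [6]. Our construction uses the staggered linear pieces of Nemirovski [9] and hidden random directions as in [15]. The treatment of general prox-functions is inspired by Milman's proof of Dvoretzky's theorem [8]. Exponents and schedules of the form (1) are familiar from batched bandit problems [13].

The paper is organized as follows. Section 2 defines the problem class and the oracle. In Section 3 we construct the difficult problems. In Section 4 we show that every prox-function acts on a random subspace like a Euclidean one. Section 5 combines these facts into the lower bound, and Section 6 presents a matching method. The last section returns to optimal control and discusses the limits of the results.

## 2 Problem formulation and oracle model

Consider the problem

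$$P^*=\min\{J(u):\ Au=b,\ u\in U\}, \tag{2}$$

where $U\subset\mathbb R^m$ is convex and compact, and $J$ is convex and continuous. All norms are Euclidean. Let $u^*$ be an optimal solution and $z^*$ a Lagrange multiplier, so that

$$G(u)\stackrel{\rm def}{=}J(u)+\langle z^*,Au-b\rangle-P^*\ \ge\ 0,\qquad u\in U.$$

Fix $p,q\in[2,\infty)$ and $\chi\ge1$, and put $q'=q/(q-1)$.

**Assumption 1**

1. *$\|A\|\le\chi$, $\|u^*\|\le1$ and $\|z^*\|\le1$.*
2. *$\|u-u^*\|^p\le G(u)+\|Au-b\|^{q'}$ for all $u\in U$.*
3. *For every $\Delta$ with $\|\Delta\|\le1$, there is $u\in U$ with $Au-b=\Delta$ and $G(u)\le\|\Delta\|^{q'}$.*

Item 2 is growth of order $p$ of an augmented Lagrangian. Item 3 implies, by conjugation, growth of order $q$ of the dual function near $z^*$. The constants are normalized, so that $\chi$ plays the role of a condition number.

We call $u\in U$ an *$\epsilon$-solution*, $0<\epsilon<1$, if $|J(u)-P^*|\le\epsilon$ and $\|Au-b\|\le\epsilon$. Up to constants, this is the criterion of [4]. By Assumption 1, it implies

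$$\|u-u^*\|\le(3\epsilon)^{1/p}. \tag{3}$$

A *prox-function* is any proper closed convex function $d$ with domain in $U$. We require neither smoothness nor strong convexity. Fix a bound $Z\ge1$ and a tolerance $\zeta\ge0$. A method knows $U$, $b$ and all parameters, keeps a library of prox-functions, and makes calls of two types.

- **Product call.** For arbitrary $u$ and $z$, it receives $Au$ and $A^Tz$.
- **Smoothing call.** It chooses $d$ from the library, $\mu>0$, and $z$ with $\|z\|\le Z$. It receives $u$, $J(u)$ and $Au$, where

$$u\in\operatorname*{Argmin}_{v\in U}\ \{J(v)+\langle A^Tz+h,v\rangle+\mu\,d(v)\}\quad\text{for some }\|h\|\le\zeta. \tag{4}$$

The oracle may return any answer satisfying (4).

**Definition 1** *An $s$-method starts with an empty library and extends it at no more than $s$ moments, each time by at most $Z$ prox-functions. These moments and functions, the calls and the output may depend in any measurable way on the previous answers and on a random seed.*

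Double smoothing and homotopy smoothing are 1-methods with $d(u)=\frac12\|u\|^2$ on $U$. The second regularization in [4] is a known function of $z$ and needs no oracle. Taking $d=0$ on $U$ gives the unsmoothed dual. The restriction on access to $A$ is necessary: otherwise the indicator of $\{u\in U:Au=b\}$ would solve the problem in one exact call.

Below, $c$, $C$ and the constants in $O(\cdot)$ are positive and depend only on $p$ and $q$.

## 3 Family of difficult problems

The problem has $n$ stages of decreasing scale. In each stage, $K$ variables with slightly different rewards compete for a budget. A strong regularization would spread the budget and expose all of them at once. However, it also biases the earlier stages, and this bias uses up the budget. A weak regularization lets a few variables take the whole budget, and the others remain invisible.

### 3.1 Construction

Let $n\ge2$. For $j=1,\dots,n$ put

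$$E_j=8^{-pj},\qquad r_j=\frac{8^{-j}}{192},\qquad \ell_j=\frac{C_0E_j^{1/q'}}{\chi},\qquad L=\frac{E_1}{\ell_1^2},\qquad \bar L=\max_j\frac{E_j}{\ell_j^2}.$$

The constant $C_0=C_0(p,q)\ge1$ is chosen in Lemma 1. We assume $\chi\ge\chi_0\stackrel{\rm def}{=}4992\,C_0$. Then $L\ge\chi^2/C_0^2\ge2^{17}$. For $1\le l<j\le n$ define

$$M_{jl}=\frac{\sqrt{r_jr_l}}{26\,\ell_j}=\frac{\chi}{\chi_0}\,8^{\,p\sigma j+(j-l)/2}\ \ge1. \tag{5}$$

Let $K=\lceil2\max M_{jl}\rceil$ and $B_{jl}=\lceil K/M_{jl}\rceil$. Then $2\le B_{jl}\le\min\{K,\,2K/M_{jl}\}$.

Consider the space $V=X_1\oplus\dots\oplus X_n\oplus Y$, with points $w=(x_1,\dots,x_n,y)$. Each $X_j$ consists of $K$ groups of $m_0$ coordinates, and $Y$ consists of $n$ such groups. In each group we choose a unit *sign vector*, with entries $\pm m_0^{-1/2}$ in this group and zeros elsewhere. Denote these vectors by $e_{j1},\dots,e_{jK}\in X_j$ and $f_1,\dots,f_n\in Y$.

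For auxiliary variables $\xi_{ji}\ge0$ and $\eta_j\in[0,1]$, define $\hat w=(\hat x_1,\dots,\hat x_n,\hat y)$ by

$$\hat x_j=\ell_j\sqrt K\sum_{i=1}^K\xi_{ji}e_{ji},\qquad \hat y=\sum_{j=1}^nr_j\eta_jf_j.$$

With the rewards $\alpha_i=2-i/K\in[1,2)$, define the convex functions

$$\omega_j=\Big[\sum_{l<j}r_l^2(1-\eta_l)^2\Big]^{1/2},\qquad g_j=\eta_j+\sum_i\xi_{ji}+\Big(\frac{\omega_j}{r_j}-1\Big)_+-3,$$

$$\Omega=3\sum_{j=1}^nE_j(g_j)_++\frac{E_n}{4r_n^2}\,\omega_{n+1}^2,\qquad \Psi=\Omega-\sum_{j,i}E_j\alpha_i\xi_{ji}.$$

If $q=2$, let $\psi(t)=t^2/2$. If $q>2$, let $\psi(t)=t^2/2$ for $t\le2$ and $\psi(t)=2t-2$ for $t\ge2$. Put

$$\Phi(w)=\sum_jE_j\,\psi\Big(\frac{\|x_j\|}{\ell_j}\Big)+\frac L2\|y\|^2,\qquad F(w)=\min_{\xi,\eta}\ \{\Phi(w-\hat w)+\Psi(\xi,\eta)\}. \tag{6}$$

Since $\alpha_i<3$, the function $\Psi$ is coercive on its feasible set, and the minimum is attained. By the standard properties of infimal convolution, $F$ is convex with $\bar L$-Lipschitz gradient, and $\nabla F(w)=\nabla\Phi(w-\hat w)$ for any minimizer in (6).

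Finally, let $W:V\to\mathbb R^m$ be a linear isometry. We write $\Pi_S$ for the orthogonal projector onto a subspace $S$. The multipliers belong to $X=X_1\oplus\dots\oplus X_n$, and the data of (2) are

$$J(u)=F(W^Tu)+\frac L2\|u-WW^Tu\|^2,\quad A=\chi\,\Pi_XW^T,\quad b=0,\quad U=\{\|u\|\le\tfrac12\}. \tag{7}$$

### 3.2 Growth conditions

**Lemma 1** *For a suitable $C_0(p,q)$, every problem (7) satisfies Assumption 1, with $u^*=W\sum_jr_jf_j$.*

**Proof:**
Put $\xi^*_{ji}=\alpha_i/K$ and $\eta_j^*=1$. At this point all $g_j<0$ and $\Omega=0$. The corresponding vectors $\hat x_j^*$ satisfy $\|\hat x_j^*\|<2\ell_j$. Define $z_j^*=E_j\hat x_j^*/(\chi\ell_j^2)$.

Let $\Phi_j$ be the $j$th term of the sum in $\Phi$. Then $\nabla\Phi_j(-\hat x_j^*)=-\chi z_j^*$ and $\chi\langle z_j^*,\hat x_j\rangle=E_j\sum_i\alpha_i\xi_{ji}$. Write $W^Tu=(x,y)$ and $u^\perp=u-WW^Tu$. Up to an additive constant, $J(u)+\langle z^*,Au\rangle$ equals

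$$\min_{\xi,\eta}\Big\{\sum_j\mathcal B_j(x_j-\hat x_j)+\frac L2\big(\|y-\hat y\|^2+\|u^\perp\|^2\big)+\Omega\Big\}, \tag{8}$$

where $\mathcal B_j\ge0$ is $\Phi_j$ minus its linearization at $-\hat x_j^*$. Expression (8) is nonnegative and vanishes at the feasible point $u^*$. Hence $(u^*,z^*)$ is a primal-dual solution and (8) equals $G(u)$. We have $\|u^*\|\le2r_1$ and $\|z_j^*\|\le2E_j^{1/q}/C_0$. This gives item 1 for large $C_0$.

For item 3, take $u=u^*+W\Delta/\chi\in U$ and substitute $(\xi^*,\eta^*)$ into (8). If $q=2$, we get $G(u)\le\|\Delta\|^2/(2C_0^2)$. If $q>2$, then $\psi'\le2$, and

$$G(u)\le\frac4{C_0}\sum_j\min\big\{\|\Delta\|^2E_j^{1-2/q'},\ \|\Delta\|E_j^{1/q}\big\}.$$

Split this sum at $E_j=\|\Delta\|^{q'}$. It is bounded by two geometric series whose largest terms are at most $\|\Delta\|^{q'}$. Thus item 3 holds for large $C_0$.

For item 2, let us show first that $\Omega\ge(3\omega)^p$, where $\omega=\omega_{n+1}\le2r_1$. If $\omega\le8r_n$, then

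$$\Omega\ge E_n\Big(\frac{\omega}{8r_n}\Big)^2\ge E_n\Big(\frac{\omega}{8r_n}\Big)^p=(24\omega)^p.$$

Otherwise, there is $j\le n$ with $8r_j<\omega\le64r_j$. Then $\omega_j\ge\omega-2r_j>6r_j$. So $g_j\ge2$ and $\Omega\ge E_j=(192r_j)^p\ge(3\omega)^p$.

Now let $u\in U$ and $\delta=\|u-u^*\|\le1$. For the minimizer in (8),

$$\delta\le\|x\|+\big(\|y-\hat y\|^2+\|u^\perp\|^2\big)^{1/2}+\omega.$$

One of these three terms is at least $\delta/3$. If it is the first, then $\|Au\|^{q'}\ge\delta^{q'}\ge\delta^p$. In the other two cases, (8) gives $G(u)\ge\delta^p$. □

### 3.3 Truncated problems

List the sign vectors in the order

$$e_{11},\dots,e_{1K},f_1,\ e_{21},\dots,e_{2K},f_2,\ \dots,\ f_n.$$

*Position* $(j,i)$ is the place in this list just after $e_{ji}$, or just before $e_{j1}$ if $i=0$. We associate $\xi_{ji}$ with $e_{ji}$ and $\eta_j$ with $f_j$. Denote by $F_{j,i}$ the function (6) in which all variables after position $(j,i)$ are frozen at zero. It does not depend on the sign vectors after this position.

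The next lemma shows that truncation changes nothing at a point which is nearly stationary for a Euclidean regularization of any strength.

**Lemma 2** *There is $\tau_0>0$, independent of $m_0$ and of the sign vectors, with the following property. Let $l<j\le n$, $B_{jl}\le i\le K$ and $\tilde F=F_{j,i}$. Assume that $w\in V$ and $\beta\in[0,1]$ satisfy*

$$\big|\langle\beta\nabla\tilde F(w)+(1-\beta)Lw,\ e\rangle\big|\le\tau_0 \tag{9}$$

*for $e=f_l$ and for all sign vectors $e$ after position $(j,i-B_{jl})$. Then $F(w)=\tilde F(w)$ and $\nabla F(w)=\nabla\tilde F(w)$.*

**Proof:**
Let $(\xi,\eta)$ attain the minimum defining $\tilde F(w)$. It suffices to show that it is also optimal in (6).

*Optimality conditions.* The partial derivatives of $\Phi(w-\hat w)$ in $\xi_{kh}$ and $\eta_k$, divided by $E_k$, are

$$D_{kh}=-\frac{\ell_k\sqrt K}{E_k}\langle\nabla\tilde F(w),e_{kh}\rangle,\qquad D_k=-\frac{r_k}{E_k}\langle\nabla\tilde F(w),f_k\rangle.$$

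Take a subgradient of the objective in (6) which certifies optimality for the truncated problem. Its components, divided by $E_k$, have the form

$$D_{kh}+\pi_k-\alpha_h,\qquad D_k+\pi_k-\varphi_k. \tag{10}$$

Here $\pi_k\in[0,3]$, with $\pi_k=3$ if $g_k>0$. The term $\varphi_k$ comes from $\omega_{k+1},\dots,\omega_{n+1}$, and satisfies

$$\frac{E_k}{r_k}\varphi_k\ \le\ 3\sum_{k<k'\le n,\ \omega_{k'}\ge r_{k'}}\frac{E_{k'}}{r_{k'}}\ +\ \frac{E_n}{2r_n^2}\,r_k(1-\eta_k). \tag{11}$$

The ratios $E_k/r_k$ decrease by a factor of at least 8 at each step, and $E_k/r_k^2$ does not increase. Hence $\varphi_k\le\frac37+\frac12<1$.

The first expression in (10) is nonnegative for each free variable $\xi_{kh}$. The second is nonpositive if $\eta_k>0$. We must prove that (10) is nonnegative for all frozen variables.

*Use of (9).* Put $\lambda=(1-\beta)L$. For every sign vector, $\langle\nabla\tilde F(w),e\rangle=L_e\langle w-\hat w,e\rangle$ with some $0<L_e\le\bar L$, and $L_e=L$ if $e\in Y$. Since $\beta+\lambda/L_e\ge L/\bar L$, condition (9) gives

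$$\Big|\langle\nabla\tilde F(w),e\rangle+\frac{\lambda\langle\hat w,e\rangle}{\beta+\lambda/L_e}\Big|\le\frac{\bar L}{L}\tau_0. \tag{12}$$

Let $\tau=\min\{\frac1{8K},E_n\}$. Choose $\tau_0$ so small that the right-hand side of (12) contributes at most $\tau$ to any $D_{kh}$ or $D_k$. In particular, these derivatives are at least $-\tau$ for the frozen variables.

*The multiplier $\pi_j$ is large.* We claim that

$$\pi_j>\alpha_i+\tau. \tag{13}$$

Assume the contrary. Then $\pi_j<3$, so $g_j\le0$. Therefore $\sum_h\xi_{jh}\le3$ and $\omega_j\le4r_j$. It follows that $r_l(1-\eta_l)\le4r_j$ and $\eta_l\ge\frac12$. Also, $\omega_k\le4r_j<r_k$ for all $k<j$. By (11),

$$\frac{E_l}{r_l}\varphi_l\le\Big(\frac{24}7+2\Big)\frac{E_j}{r_j}\le6\,\frac{E_j}{r_j}.$$

Since $\eta_l>0$, we have $D_l\le\varphi_l$. On the other hand, (12) for $e=f_l$ gives $D_l\ge\lambda r_l^2\eta_l/E_l-\tau$. As $\tau E_l/r_l\le E_j/r_j$, we obtain

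$$\lambda\le\frac{14E_j}{r_jr_l}\le\frac{14}8\cdot192^2\le\frac L2. \tag{14}$$

Thus $\beta\ge\frac12$. Let $B=B_{jl}$. For $i-B<h\le i$, inequalities (12) and (14) and the optimality conditions yield

$$\frac{28K\ell_j^2}{r_jr_l}\,\xi_{jh}\ \ge\ D_{jh}-\tau\ \ge\ \alpha_h-\pi_j-\tau\ \ge\ \frac{i-h}K-2\tau.$$

Summing over these $h$ and using $B\ge2$, we get

$$\frac{84K\ell_j^2}{r_jr_l}\ \ge\ \frac{B(B-1)}{2K}-\frac B{4K}\ \ge\ \frac{B^2}{8K}.$$

Since $672<26^2$, this means $B<K/M_{jl}$, a contradiction. So (13) holds.

*Frozen variables.* By (13) and $\varphi_j<1\le\alpha_i$, the expressions (10) are nonnegative for $\xi_{jh}$ with $h>i$, and for $\eta_j$. For $k>j$, the equality $\eta_j=0$ gives $\omega_k\ge r_j\ge8r_k$. Hence $g_k>0$ and $\pi_k=3$, and again (10) is nonnegative. □

## 4 Prox-functions on a random subspace

Let us show that a relation of the type (9) arises from every prox-function. For a proper closed convex function $d$ with domain in the unit ball, denote

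$$T_\mu(x)=\arg\min_u\{\mu\,d(u)+\tfrac12\|u-x\|^2\},\qquad\mu>0.$$

This mapping is monotone and nonexpansive.

**Lemma 3** *Let $S\subset V$ and $S'\subset\mathbb R^m$ be subspaces. Let $W$ be a random isometry which is fixed on $S$, with $WS\subset S'$, and whose restriction to $S^\perp$ is a uniformly distributed isometry into $S'^\perp$. Fix $R_0,\vartheta>0$. Consider the event that for all $\mu>0$ and all $v\in V$ with $\|v\|\le R_0$, there is $\beta\in[0,1]$ such that*

$$\big\|\Pi_{S^\perp}\big(W^TT_\mu(Wv)-\beta v\big)\big\|\le\vartheta. \tag{15}$$

*If $m\to\infty$ while $\dim V$ and $\dim S'$ stay bounded, its probability tends to one, uniformly in $d$, $S$, $S'$ and $W|_S$.*

**Proof:**
Put $\delta=\vartheta/6$. The point $T_\mu(x)$ is the projection of $x$ onto the level set $\{d\le d(T_\mu(x))\}$. This set contains $T_{\mu'}(x)$ for $\mu'>\mu$. Therefore

$$\|T_{\mu'}(x)-T_\mu(x)\|^2\le\|x-T_{\mu'}(x)\|^2-\|x-T_\mu(x)\|^2.$$

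Hence, for $\|x\|\le R_0$, the curve $\{T_\mu(x):\mu>0\}$ has a $\delta$-net of at most $1+(R_0+1)^2/\delta^2$ points, whatever $d$ and $m$ are.

Fix $v=v_0+v_1$ with $v_0\in S$ and $v_1\in S^\perp$, and let $S_1=S+\mathbb Rv_1$. Put $a_\mu=T_\mu(Wv_0)$ and $a_\mu'=T_\mu(Wv)$. The first curve is deterministic. For each of its points,

$$\mathbb E\|\Pi_{S^\perp}W^Ta_\mu\|^2\le\frac{\dim V}{m-\dim S'-1}.$$

The second curve is determined by $Wv_1$. Given this vector, the restriction of $W$ to $S_1^\perp$ is a uniform isometry into $(S'+\mathbb RWv_1)^\perp$. So the same bound holds conditionally for $\Pi_{S_1^\perp}W^Ta_\mu'$. Apply Markov's inequality on the two nets. With probability tending to one,

$$\|\Pi_{S^\perp}W^Ta_\mu\|\le2\delta,\qquad\|\Pi_{S_1^\perp}W^Ta_\mu'\|\le2\delta\qquad\text{for all }\mu>0.$$

If $v_1=0$, take $\beta=0$. Otherwise take

$$\beta=\frac{\langle a_\mu'-a_\mu,Wv_1\rangle}{\|v_1\|^2}\in[0,1].$$

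The component of $W^Ta_\mu'-\beta v$ along $v_1$ then equals that of $W^Ta_\mu$. In both cases, the left-hand side of (15) is at most $4\delta$.

It remains to apply this argument to a finite $\delta$-net of the ball $\|v\|\le R_0$. Since $T_\mu$ is nonexpansive, passing to an arbitrary $v$ adds at most $2\delta$. □

## 5 Lower complexity bound

**Theorem 1** *Let $p,q\ge2$, $\chi\ge\chi_0(p,q)$ and $1\le s\le c\ln\frac1\epsilon$. Let $Z\ge1$ and $\zeta>0$ be arbitrary; if $q=2$, we also allow $\zeta=0$. Assume that*

$$N<c^s\chi\,\epsilon^{-\gamma_s}\quad\text{if }\sigma>0,\qquad\qquad N<c\,s\,\chi\,\epsilon^{-1/(4s)}\quad\text{if }p=q=2. \tag{16}$$

*Then there are primal and dual dimensions with the following property. For every randomized $s$-method making at most $N$ calls, there are a problem satisfying Assumption 1 and an oracle satisfying (4) on which the method finds an $\epsilon$-solution with probability at most $1/4$. In this problem, $U$ is a ball and $J$ has Lipschitz continuous gradient.*

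**Proof:**
Let $n$ be the largest integer with $r_n\ge2(3\epsilon)^{1/p}$. Then $8^{pn}\ge1/(C\epsilon)$, and $n\ge2s$ if $c$ is small. Draw $W$ and all sign vectors in (7) independently and uniformly. The dimensions $m_0$ and $m$ are chosen below.

**Step 1: a simulated oracle.** The simulator keeps a position $(j,i)$, initially $(1,0)$. The sign vectors after this position are *hidden*, and it does not use them. Let $l$ be the value of $j$ at the latest extension of the library.

Product calls are answered exactly. At a smoothing call, the simulator first computes $Wz$. Then it updates the position:

$$(j,i)\ \to\ \begin{cases}(j,\ i+B_{jl}),&\text{if }j>l\text{ and }i+B_{jl}\le K,\\ (j+1,\ B_{j+1,l}),&\text{otherwise.}\end{cases} \tag{17}$$

It stops if $j$ would become $n+1$. Otherwise it answers the call for the function $\tilde J$, obtained from (7) by replacing $F$ with its truncation $\tilde F$ at the new position. Let $\vartheta\in(0,r_n)$ be a small number, fixed in Step 4. The answer is computed as follows.

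- If $q=2$, then $\Phi=\frac L2\|\cdot\|^2$. Hence $\tilde J(u)$ is the minimum of $\frac L2\|u-W\hat w\|^2+\Psi$ over the free variables. An exact answer is determined by $Wz$ and the images under $W$ of the non-hidden sign vectors.
- If $q>2$, the simulator runs the proximal gradient method with step $1/\bar L$ from a point of $U$. The squared lengths of its steps have sum at most $2(\operatorname{diam}U)^2$. A step of length $\delta$ produces a point satisfying (4) for $\tilde J$, with $\|h\|\le2\bar L\delta$. So it reaches $\|h\|\le\min\{\zeta,\vartheta\}$ in a number of steps independent of $d$, $\mu$, $m_0$ and $m$.

At the end, the simulator computes $W^T\hat u$ for the output $\hat u$. Each time it computes a product $W^Tu$, it also applies $W$ to the result. Altogether, it uses $W$ only through at most $N_1$ products, where $N_1$ does not depend on $m_0$ and $m$.

**Step 2: the simulator does not stop.** Assume that it stops. Split the run into $s$ periods, each starting with an extension of the library (some periods may be empty). Let period $k$ move the stage index from $j_{k-1}$ to $j_k$, where $j_0=1$ and $j_s=n+1$. Put

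$$n_k=(j_k-j_{k-1}-1)_+,\qquad H_k=n_1+\dots+n_k.$$

Then $H_k\le j_k-1$ and $H_s\ge n-s\ge s$.

If $n_k\ge1$, then stage $j=j_k-1$ is both entered and left during period $k$, with $l=j_{k-1}$. This takes at least $K/B_{jl}\ge M_{jl}/2$ calls. By (5), the period contains at least

$$\frac{\chi}{2\chi_0}\,8^{\,p\sigma H_k+n_k/2} \tag{18}$$

calls. Write $N=\frac{\chi}{2\chi_0}8^\Lambda$. Then $\Lambda>0$, and (18) gives $H_k\le\nu(2\Lambda+H_{k-1})$ whenever $n_k\ge1$. Otherwise $H_k=H_{k-1}$. By induction, $H_k\le2\Lambda\Theta_k$. Thus

$$N\ge\frac{\chi}{2\chi_0}\,8^{\,p\gamma_s(n-s)}.$$

If $p=q=2$, we add up the bounds (18) instead. By convexity,

$$N\ge\frac{\chi}{2\chi_0}\sum_k\big(8^{n_k/2}-1\big)\ge\frac{\chi s}{2\chi_0}\big(8^{(n-s)/(2s)}-1\big).$$

Since $\gamma_s<1$, $n\ge2s$ and $8^{pn}\ge1/(C\epsilon)$, these bounds contradict (16) for small $c$. Hence the simulator never stops, and $f_n$ stays hidden to the end.

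**Step 3: two likely events.** At any time, let $S\subset V$ be the span of the vectors to which $W$ has been applied. Let $S'$ be the span of $WS$ and of the vectors to which $W^T$ has been applied.

Given $W$, the seed and the sign vectors used so far, the hidden sign vectors remain uniform. Therefore $\mathbb E\|\Pi_Se\|^2\le N_1/m_0$ for each hidden $e$. The subspace $S$ changes at most $N_1$ times. So, for large $m_0$, with probability at least $7/8$,

$$\|\Pi_Se\|\le\vartheta\quad\text{at all times, for all currently hidden }e. \tag{19}$$

Now fix the seed and all sign vectors. Between calls we have $W^TS'\subset S$, and so $WS^\perp\subset S'^\perp$. By induction on the products, the conditional law of $W$ is invariant under the orthogonal maps of $\mathbb R^m$ which fix $S'$ pointwise. Indeed, such maps preserve every observed product. Thus $W|_{S^\perp}$ is a uniform isometry into $S'^\perp$.

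Consequently, Lemma 3 applies to each prox-function at the moment when it enters the library. There are at most $sZ$ of them. For large $m$, with probability at least $7/8$, each satisfies (15) with the subspace $S$ of that moment and the radius $R_0$ defined next.

**Step 4: the answers are valid.** Assume that both events hold. Consider a smoothing call $(d,\mu,z)$, with new position $(j,i)$ and answer $u$. Put

$$w=W^Tu,\qquad v=w-\frac1L\big(\nabla\tilde F(w)+\chi z\big).$$

Comparison with $(\xi,\eta)=0$ bounds $\Phi(w-\hat w)$, and $\|\nabla\Phi\|^2\le2\bar L\Phi$. Hence $\|v\|\le R_0$ for some $R_0$ independent of $\vartheta$, $m_0$ and $m$.

Since $\nabla\tilde J(u)=W\nabla\tilde F(w)+L(u-Ww)$, the optimality condition for $u$ can be written as

$$u=T_{\mu/L}\big(Wv-h/L\big),\qquad\|h\|\le\vartheta.$$

Let $S$ be the subspace at the moment when $d$ entered the library. By (15), we have $\|\Pi_{S^\perp}(w-\beta v)\|\le2\vartheta$ for some $\beta\in[0,1]$.

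Let $e$ be one of the vectors listed in Lemma 2. It was hidden when $d$ entered the library. So (19) gives $|\langle w-\beta v,e\rangle|\le(R_0+3)\vartheta$. If $e\in Y$, then $\langle z,e\rangle=0$. Otherwise $e$ was still hidden when $Wz$ was computed, and $|\langle z,e\rangle|\le Z\vartheta$. Now use the identity

$$\beta\nabla\tilde F(w)+(1-\beta)Lw=L(w-\beta v)-\beta\chi z.$$

It shows that (9) holds, provided that we fix $\vartheta\le\tau_0/(L(R_0+3)+\chi Z)$. By Lemma 2, $J(u)=\tilde J(u)$ and $\nabla J(u)=\nabla\tilde J(u)$. Hence the answer is valid for the true problem.

Finally, if $\hat u\in U$, then (19) gives $|\langle W^T\hat u,f_n\rangle|\le\vartheta/2<r_n/2$. But $\langle W^Tu^*,f_n\rangle=r_n$. By (3) and the choice of $n$, the output is not an $\epsilon$-solution.

Let the true oracle follow the simulator as long as its answers are valid, and answer exactly afterwards. Then the method fails with probability at least $3/4$. By averaging, the same is true for some fixed problem (7). □

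## 6 Optimal scheme with Euclidean prox-functions

In this section we use only the functions $d(u)=\frac12\|u-\bar u\|^2$ on $U$.

### 6.1 One level of accuracy

Fix $t\in(0,1]$ and $R\ge t^{1/p}$, and put $\mu=t^{1-1/p}/R$.

**Lemma 4** *Let Assumption 1 hold and $\|\bar u-u^*\|\le R$. Let $u$ be the exact answer to the call $(d,\mu,z)$. If $\|Au-b\|\le\frac12t^{1/q'}$, then*

$$G(u)\le9t,\qquad\|z-z^*\|\le9t^{1/q},\qquad\|u-u^*\|\le4t^{1/p}. \tag{20}$$

**Proof:**
Take $\Delta$ of norm $t^{1/q'}$ with $\langle z-z^*,\Delta\rangle=-t^{1/q'}\|z-z^*\|$. Let $u'$ be the point given by Assumption 1.3. Then $G(u')\le t$ and $\|u'-u^*\|\le\sqrt2\,t^{1/p}$. Comparing $u$ with $u'$ in (4), we get

$$\begin{aligned}G(u)+\tfrac12t^{1/q'}\|z-z^*\|&\le t+\mu R\|u'-u^*\|+\tfrac\mu2\|u'-u^*\|^2+\mu R\|u-u^*\|\\&\le(2+\sqrt2)\,t+t\,\big(1+G(u)/t\big)^{1/p}\\&\le(3+\sqrt2)\,t+\tfrac12G(u).\end{aligned}$$

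This gives the first two bounds. The third follows from Assumption 1.2. □

We recall a known fact. Let $\phi$ be convex, with $L_\phi$-Lipschitz gradient and a minimizer $\hat z$. Starting from $z_0$, make $N$ steps of the fast gradient method and then $N$ steps of the method OGM-G. The final point satisfies

$$\|\nabla\phi(z)\|\le3L_\phi\|z_0-\hat z\|/N^2. \tag{21}$$

This follows from [7, Theorem 6.1]; the combination is due to [11]. Both methods have fixed coefficients.

**Lemma 5** *Let Assumption 1 hold, $\|\bar u-u^*\|\le R/2$, $\|z_0-z^*\|\le18t^{1/q}$ and $\|\Delta\|\le\frac14t^{1/q'}$. Let $Z$ be large enough and $\zeta$ small enough, depending only on $p,q,\chi,t,R$. Then*

$$O\big(\chi\,t^{-\sigma}(R/t^{1/p})^{1/2}\big)$$

*calls produce a pair $(u,z)$ satisfying (20) and $\|Au-b-\Delta\|\le\frac18t^{1/q'}$.*

**Proof:**
Consider

$$\phi(z)=\max_{u\in U}\{-J(u)-\langle z,Au-b-\Delta\rangle-\mu\,d(u)\}.$$

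Its gradient is $-(Au-b-\Delta)$, where $u$ is the exact answer, and $L_\phi=\chi^2/\mu$. By Assumption 1.3, $\phi$ is coercive. By Lemma 4, any minimizer lies within $9t^{1/q}$ of $z^*$. So (21) gives $\|\nabla\phi(z)\|\le\frac1{16}t^{1/q'}$ with

$$N^2=O\big(\chi^2R\,t^{1/p-1+1/q-1/q'}\big)=O\big(\chi^2t^{-2\sigma}R/t^{1/p}\big).$$

An inexact answer is the exact answer for the center $\bar u-h/\mu$. It differs from the exact answer for $\bar u$ by at most $\zeta/\mu$. The scheme consists of finitely many Lipschitz operations. Hence its iterates are bounded, and are perturbed by at most a multiple of $\zeta$, uniformly over the problem class. For small $\zeta$, the residual bound holds and Lemma 4 applies with the perturbed center. □

### 6.2 Constructing an $\epsilon$-solution

**Theorem 2** *Let $p,q\ge2$, $\chi\ge1$ and $s\ge1$. Let $Z$ be large enough and $\zeta\ge0$ small enough, depending only on $p,q,\chi,s,\epsilon$. Then a deterministic $s$-method with at most $s$ Euclidean prox-functions finds an $\epsilon$-solution of every problem satisfying Assumption 1 in $O(s\chi\epsilon^{-\gamma_s})$ calls.*

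**Proof:**
Put $t_i=2^{-i}$, and let $I$ be the first index with $t_I\le\epsilon/133$. Define $i_k=\lceil I\Theta_k/\Theta_s\rceil$ and $i_0=0$. Start from $u_0=0$ and $z_0=0$.

For $i_{k-1}<i\le i_k$, compute $(u_i,z_i)$ by Lemma 5, starting from $z_{i-1}$, with

$$t=t_i,\qquad\Delta=0,\qquad\bar u=u_{i_{k-1}},\qquad R=8t_{i_{k-1}}^{1/p}.$$

The hypotheses of the lemma follow by induction from (20). The costs of successive levels grow geometrically. Therefore the $k$th center is used in

$$O\big(\chi\,2^{\,\sigma i_k+(i_k-i_{k-1})/(2p)}\big)=O\big(\chi\,2^{(i_k/\nu-i_{k-1})/(2p)}\big)=O\big(\chi\,2^{I\gamma_s}\big)$$

calls, since $\Theta_k/\nu-\Theta_{k-1}=1$.

The residual of $u_I$ is only bounded by $t_I^{1/q'}$. To reduce it, we pass through the levels again in reverse order, with the same centers and starting points. This at most doubles the bound on the cost.

Put $v=u_I$ and $\delta_i=2^{i-I}t_I^{1/q'}$. For $i=I,\dots,1$, assume that $\|Av-b\|\le\delta_i$, and let $a_i=4\delta_i/t_i^{1/q'}$. Apply Lemma 5 at level $t_i$ with $\Delta=-(Av-b)/a_i$. With the resulting point $u$, replace $v$ by

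$$\frac{v+a_iu}{1+a_i}\in U.$$

The new residual is at most $\frac18a_it_i^{1/q'}=\delta_{i-1}$. By convexity, $G(v)$ increases by at most

$$9a_it_i=36\,t_I\,2^{-(I-i)/q'}.$$

Since $q'\le2$, these increments have sum at most $123\,t_I$. At the end, $G(v)\le132\,t_I$ and $\|Av-b\|\le\delta_0\le t_I$. As $\|z^*\|\le1$, the point $v$ is an $\epsilon$-solution. □

For fixed $s$, Theorems 1 and 2 match up to a constant factor. For $p=q=2$, they match uniformly in $s\le c\ln\frac1\epsilon$. They also determine how often the prox-function must change.

**Corollary 1** *Let $\chi\ge\chi_0$, let $Z$ and $\zeta$ satisfy the conditions of both theorems, and let $\epsilon\to0$. If $\sigma>0$, the number of library extensions necessary and sufficient for complexity $O(\chi\epsilon^{-\sigma})$ is*

$$(1+o(1))\,\frac{\ln\ln(1/\epsilon)}{\ln(1+2p\sigma)}.$$

*If $p=q=2$, the number necessary and sufficient for complexity $O(\chi\ln\frac1\epsilon)$ is $\Theta(\ln\frac1\epsilon)$.*

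**Proof:**
For necessity we may assume that $s\le c\ln\frac1\epsilon$. The second statement follows directly from the bound $\Theta(s\chi\epsilon^{-1/(4s)})$.

Let $\sigma>0$. Since $\gamma_s-\sigma\ge\sigma\nu^s$, Theorem 1 forces $\nu^s\ln\frac1\epsilon=O(s)$. This proves necessity.

For sufficiency, take $s=\lceil\ln\ln\frac1\epsilon/\ln\frac1\nu\rceil$. Run the schedule of Theorem 2 with $I$ replaced by $I'=I-\lceil\sigma^{-1}\log_2s\rceil$. Since $I(\gamma_s-\sigma)=O(1)$, its cost is $O(s\chi2^{\sigma I'})=O(\chi\epsilon^{-\sigma})$. Use a new center for each of the remaining $O(\ln s)$ levels. Their costs form a geometric series of the same order. The reverse pass is unchanged. □

## 7 Application to optimal control

With the data (7), consider the control problem

$$\min_u\Big\{\int_0^1J(u(t))\,dt:\ \ \dot x(t)=Au(t),\ \ x(0)=x(1)=0,\ \ u(t)\in U\Big\}. \tag{22}$$

It belongs to the class treated in [4]. The cost is continuously differentiable, the control set is a ball, and there is one inspection moment.

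For a regularizer $\mu\int_0^1d(u(t))\,dt$, the pointwise subproblem is (4) for every $t$. So the oracle may answer with constant controls. By Jensen's inequality, the time average of an $\epsilon$-solution of (22) is an $\epsilon$-solution of (2). Thus Theorem 1 applies to (22) for all time-invariant prox-functions, in particular for the one used in [4]. The growth conditions hold on the subspace of constant controls; we do not claim them on the whole of $L^2$.

For example, take $p=q=2$, an exact oracle and a large control dimension. With one prox-function, the worst case over the problems (22) takes $\Theta(\chi\epsilon^{-1/4})$ calls, however this function, the smoothing parameters and the dual scheme are chosen. If the method may store controls and use them as centers, $O(\chi\ln\frac1\epsilon)$ calls suffice.

Our lower bound has three limitations. It says nothing about controls of small fixed dimension. For $q>2$, we have not proved it with tolerance exactly zero. Finally, for $\sigma>0$ and growing $s$, the factors $c^s$ and $s$ in Theorems 1 and 2 do not match, although this gap does not affect Corollary 1.
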